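# A Short Analysis of a Non-Reversible Markov Chain Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Diaconis, Holmes and Neal that their non-reversible walk converges in total variation in order $n$ steps. One eigenvector accounts for the parity of the state. Once it is subtracted, the rest of the error is cancelled exactly by the paths of length $n$ that change direction once. The constant in the theorem improves from $2^{-7}$ to $5/6$. Separating by parity also gives a short derivation of the $\chi^2$ rate.

**Keywords:** Non-reversible Markov chain, lifted random walk, mixing time.

## 1 Introduction

A sampler that moves by small reversible steps often spends most of its time retracing its path. Giving it a persistent direction can help, as in the method of Horowitz [9]. Diaconis, Holmes and Neal [2] proved this for a walk on an $n$-point path. Their main result, Theorem 1 below, is that persistence reduces the time needed for total variation convergence from order $n^2$ to order $n$.

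They gave two proofs. One bounds every $4n$-step transition probability from below, by counting paths with one change of direction and paths with two. The other couples the walks from all starting states. The first is the simplest earlier proof that we know. Later work has treated general liftings [1], non-uniform distributions [7, 8], and spectral and $L^2$ questions [3, 5, 6, 10].

In this paper we show that paths with one change of direction are enough. Section 2 describes the walk, and Section 3 contains the whole proof of the main theorem. Section 4, which is independent of Section 3, shortens the analysis in $\chi^2$ distance. We then compare the arguments with earlier ones and note their limits. No result of [2] is assumed. References to its numbered statements follow the technical report.

## 2 The non-reversible walk and its parity classes

Fix $n\ge2$. A state of the sampler is a point of the path together with a direction. When these $2n$ states are labeled by $\mathbb Z_{2n}$, as in [2], the transition probabilities are

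$$K(x,x+1)=1-\frac1n,\qquad K(x,-x)=\frac1n. \tag{2.1}$$

We call the move $x\to-x$ a *flip*, even when $x=-x$. Both moves are bijections, so the uniform distribution $U(x)=1/2n$ is stationary.

Since $2n$ is even, the states fall into two *parity classes*, even and odd, each of size $n$. A flip preserves each class, and the move $x\to x+1$ exchanges them.

We write signed measures as row vectors and put $\|\mu\|=\frac12\sum_x|\mu(x)|$. For a difference of two probability distributions this is their total variation distance. By the triangle inequality, $\|\mu Q\|\le\|\mu\|$ for every stochastic matrix $Q$. The distribution after $\ell$ steps from $a$ is $K_a^\ell=\delta_aK^\ell$.

## 3 Convergence in total variation

The following is Theorem 1 of [2], which is proved there with $C=2^{-7}$.

**Theorem 1** *Let $C=5/6$. For all $n\ge2$, $a\in\mathbb Z_{2n}$ and $\ell\ge1$, the walk (2.1) has*

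$$\|K_a^\ell-U\|\;\le\;(1-C)^{\lfloor \ell/4n\rfloor}.$$

*In the other direction, if $n>2$ and $\ell\le n$, then*

$$\|K_0^\ell-U\|\;\ge\;\frac7{54}.$$

**Proof of the converse:** We use the argument of [2]. The path with no flips gives $K^\ell(0,\ell)\ge(1-1/n)^n\ge8/27$, since $(1-1/n)^n$ increases with $n$. On the other hand $U(\ell)\le1/6$, and $8/27-1/6=7/54$. $\diamond$

### 3.1 A proof using a single flip

Call a signed measure *balanced* if it gives total mass zero to each parity class. Both moves permute the classes, so if $\mu$ is balanced then so is $\mu K$.

*Balanced measures contract.* A path of $n$ steps from $b$, whose only flip is at step $t$, ends at

$$-(b+t-1)+(n-t)\;=\;n+1-b-2t \pmod{2n}.$$

As $t$ runs from $1$ to $n$, this endpoint runs once through the parity class of $n+1-b$. Let $J(b,\cdot)$ be the uniform distribution on that class. Each of these paths has probability $\alpha/n$, where $\alpha=(1-1/n)^{n-1}\ge1/e$. Therefore

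$$K^n=\alpha J+(1-\alpha)Q \tag{3.1}$$

for a stochastic matrix $Q$. The row $J(b,\cdot)$ depends only on the parity of $b$. So every balanced $\mu$ has $\mu J=0$, and hence

$$\|\mu K^n\|\;\le\;(1-1/e)\,\|\mu\|. \tag{3.2}$$

*What is left is an eigenvector.* Let $s(x)=(-1)^{x-a}/2n$. A flip fixes $s$ and the other move negates it, so $sK=-(1-2/n)s$. Also $\|s\|=1/2$. Now $U+s$ is the uniform distribution on the parity class of $a$, so $\mu=\delta_a-(U+s)$ is balanced and $\|\mu\|\le1$. Since $K_a^\ell-U=\mu K^\ell+sK^\ell$, repeated use of (3.2) gives

$$\|K_a^\ell-U\|\;\le\;\Big(1-\frac1e\Big)^{\lfloor \ell/n\rfloor}+\frac12\Big(1-\frac2n\Big)^{\ell}. \tag{3.3}$$

Put $j=\lfloor\ell/4n\rfloor$. If $j=0$ the claimed bound is trivial. If $j\ge1$, the right side of (3.3) is at most

$$(1-1/e)^{4j}+e^{-8j}\;\le\;(0.16+0.001)^j\;\le\;6^{-j}.$$

This proves Theorem 1. $\diamond$

## 4 Convergence in $\chi^2$ distance

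The second theorem of [2] concerns the walks

$$K(x,x+1)=p=1-\frac cn,\qquad K(x,-x)=q=\frac cn, \tag{4.1}$$

with $0<c<n$, and the distance

$$\chi^2(\ell)\;=\;\max_a\sum_x\frac{(K^\ell(a,x)-U(x))^2}{U(x)}\;=\;\max_a\Big(2n\sum_xK^\ell(a,x)^2-1\Big).$$

Put $\rho=1-2c/n$. Since $p+q=1$, we have $\rho=p-q=p^2-q^2$.

**Theorem 2** *Fix $c\in(0,\pi)$. There is a constant $B=B(c)$ such that, for all large enough $n$ and every $\ell\ge0$, the walk (4.1) has*

$$2(n-1)\,\rho^\ell\;\le\;\chi^2(\ell)\;\le\;(2n+B)\,\rho^\ell .$$

At $\ell=\frac n{2c}(\log n+\theta)+O(1)$ both bounds tend to $2e^{-\theta}$, which is the cutoff found in [2]. The upper bound there has main term $2n\rho^\ell\{1+A(c)+O(1/n)\}$ with $A(c)>0$. Ours implies it, and shows that $A(c)$ can be dropped.

The lower bound is printed in the technical report with $2n$ in place of $2(n-1)$. That is a slip: directly, $\chi^2(1)=2n\rho-1+4c^2/n$, which is less than $2n\rho$ when $n>4c^2$. Summing the $n-1$ block estimates in the report gives the factor stated here.

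The theorem follows from one identity.

**Lemma 1** *For $1\le h<n$, define $w_\ell=w_\ell(h)$ by*

$$w_0=0,\qquad w_1=1,\qquad w_{\ell+2}=2p\cos(\pi h/n)\,w_{\ell+1}-\rho\,w_\ell .$$

*Then, for every starting state $a$,*

$$2n\sum_xK^\ell(a,x)^2-1\;=\;\rho^{2\ell}+2(n-1)\rho^\ell+4q^2\sum_{h=1}^{n-1}w_\ell(h)^2. \tag{4.2}$$

**Proof:** Let $X_\ell$ be the state and $N_\ell$ the number of flips after $\ell$ steps. Fix $z=e^{i\pi h/n}$ and set

$$u_\ell=E[z^{X_\ell};\,N_\ell\text{ even}],\qquad v_\ell=E[z^{-X_\ell};\,N_\ell\text{ odd}].$$

Then $u_0=z^a$ and $v_0=0$. Conditioning on the last step gives

$$u_{\ell+1}=pz\,u_\ell+q\,v_\ell,\qquad v_{\ell+1}=q\,u_\ell+p\bar z\,v_\ell. \tag{4.3}$$

The matrix of this recursion has trace $2p\cos(\pi h/n)$ and determinant $\rho$. By the Cayley–Hamilton theorem, $v_\ell=qz^aw_\ell$. When we subtract the squared moduli of the two equations in (4.3), the cross terms cancel:

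$$|u_{\ell+1}|^2-|v_{\ell+1}|^2=(p^2-q^2)\big(|u_\ell|^2-|v_\ell|^2\big).$$

Thus $|u_\ell|^2-|v_\ell|^2=\rho^\ell$.

For a $2n$-th root of unity $\zeta$, put $\varphi(\zeta)=E[\zeta^{X_\ell}]$. Then $\varphi(z)=u_\ell+\bar v_\ell$. Since $X_\ell\equiv a+\ell-N_\ell \pmod 2$, we also have $\varphi(-z)=(-1)^{a+\ell}(u_\ell-\bar v_\ell)$. Hence

$$|\varphi(z)|^2+|\varphi(-z)|^2\;=\;2|u_\ell|^2+2|v_\ell|^2\;=\;2\rho^\ell+4q^2w_\ell^2 .$$

As $h$ varies, the pairs $\pm z$ cover each root other than $\pm1$ once. For those two roots, $\varphi(1)=1$ and $\varphi(-1)^2=(E[(-1)^{N_\ell}])^2=\rho^{2\ell}$. Parseval's identity, $2n\sum_xK^\ell(a,x)^2=\sum_\zeta|\varphi(\zeta)|^2$, now gives (4.2). $\diamond$

**Proof of Theorem 2:** The lower bound is immediate from (4.2).

For the upper bound, let $\gamma=(c+\pi)/2$ and $y_h=(n-c)\sin(\pi h/n)$. Take $n$ so large that $n>2c$ and $y_1\ge\gamma$. Then $y_h\ge\gamma>c$ for $1\le h<n$. Also $y_h\ge\min(h,n-h)$, because $\sin x\ge2x/\pi$ on $[0,\pi/2]$.

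The recursion for $w_\ell$ has characteristic roots

$$\lambda_\pm=p\cos(\pi h/n)\pm\frac in\sqrt{y_h^2-c^2},$$

both of modulus $\sqrt\rho$. From $w_\ell=(\lambda_+^\ell-\lambda_-^\ell)/(\lambda_+-\lambda_-)$ we get

$$q^2w_\ell(h)^2\;\le\;\frac{c^2\rho^\ell}{y_h^2-c^2}\;\le\;\frac{c^2}{1-c^2/\gamma^2}\cdot\frac{\rho^\ell}{\min(h,n-h)^2}.$$

Insert this in (4.2), and use $\sum_h\min(h,n-h)^{-2}\le\pi^2/3$ and $\rho^{2\ell}\le\rho^\ell$. The upper bound follows with $B=4\pi^2c^2/\big(3(1-c^2/\gamma^2)\big)$. $\diamond$

## 5 A generalization and relationships to other proofs

### 5.1 Other flip rates

The proof in Section 3.1 applies unchanged to the walk (4.1), with $\alpha=c(1-c/n)^{n-1}$. It also gives a lower bound at all times, since $\mu K^\ell$ puts total mass zero on the even states while $sK^\ell$ puts mass $\pm\rho^\ell/2$ there. Thus

$$\tfrac12|\rho|^\ell\;\le\;\|K_a^\ell-U\|\;\le\;(1-\alpha)^{\lfloor\ell/n\rfloor}+\tfrac12|\rho|^\ell .$$

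As $n\to\infty$ we have $\alpha\to ce^{-c}$. So the total variation convergence time is of order $n$ for every fixed $c>0$.

### 5.2 Comparison with the original proofs

Several ingredients above are not new. The endpoint of a path with one flip, and the obstacle posed by parity, appear in [2, Section 3.1]. The eigenvector $(-1)^x$ appears in Lemma 1 of [2], where it is used for the $\chi^2$ analysis. Splitting off part of a transition matrix, as in (3.1), is Doeblin's method [4], and is also used in [2].

The new step is to subtract the eigenvector before splitting. The direct proof in [2] splits off a multiple of $U$, so its paths must reach every state. Paths with one flip reach only half of the states. That proof therefore divides into cases by parity, derives a second endpoint formula for paths with two flips, and counts the pairs of flip times that solve a congruence.

On balanced measures, reaching half of the states uniformly already gives complete cancellation. The cases, the second formula and the count all disappear, and blocks of length $n$ replace blocks of length $4n$. The coupling proof in [2] also uses two flips, together with two moving streams of random indicators. Neither is needed here.

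In Section 4, the matrix of (4.3) is the Fourier block $P_h$ of [2], and (4.2) is a form of the formula obtained in Lemmas 1–4 there. The saving is in the derivation. Pairing $z$ with $-z$ replaces the induction with circulant and Hankel matrices that removes the dependence on the starting state. The identity $|u_\ell|^2-|v_\ell|^2=\rho^\ell$ replaces the calculation with eigenvectors of the blocks.

### 5.3 Relationships to later work

Chen, Lovász and Pak [1] measure the mixing of lifted chains by stopping rules. Such a bound does not by itself control the distribution at a fixed time, as the deterministic rotation $x\to x+1$ shows.

The papers [3, 5, 6, 10] study eigenvalues or $L^2$ relaxation for this walk and its relatives. The usual passage from $L^2$ to total variation loses a factor of $\log n$ in the time when the walk starts at a point. Theorem 2 shows that the inequality $4\|K_a^\ell-U\|^2\le\chi^2(\ell)$ cannot avoid this loss.

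Hildebrand [7] and Hildebrand and Lange [8] treat the harder problem of non-uniform target distributions.

## 6 Scope and limitations of the argument

The cancellation in Section 3.1 is exact because all $n$ positions of the flip are equally likely. With a non-uniform target, rejections make the chance of reversal depend on the state, and this symmetry is lost.

The bound of Section 5.1 is also weak when $c$ grows with $n$, since blocks with exactly one flip then become rare. Identity (4.2) remains valid in that range, but we have not used it to revisit the estimates for growing flip rates in Theorem 3 of [2].
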